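# A Short Regret Analysis for Online Assortment and Price Optimization Under Contextual Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly offers up to $K$ of $N$ items, at prices of its choice, to buyers who follow a multinomial logit model with $d$-dimensional contexts. Erginbas, Courtade and Ramchandran (2025) bound the regret of their algorithm CAP over $T$ rounds by $\widetilde{\mathcal O}(d\sqrt{KT}/L_0)$, where $L_0$ is the minimum price sensitivity. We give a short proof of this result. It rests on an exact identity for the revenue lost by an optimistic offer and on one likelihood-ratio martingale, and it uses no self-normalized concentration inequality. The same argument improves the dependence on $K$ from $\sqrt K\log K$ to $\sqrt{\log(eK)}$. We also point out a missing square root in the published confidence width and analyze both versions of that width.

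## 1 INTRODUCTION

An online retailer must decide which products to display and what to charge for them before it knows how buyers will respond. The two decisions interact, since lowering one price draws demand from the other displayed products. They also determine what the retailer learns for later rounds.

Erginbas, Courtade and Ramchandran (2025), henceforth ECR, study this problem under a contextual multinomial logit (MNL) model. Their main result (ECR, Theorem 4.2) states that, for sufficiently large $T$, the optimistic algorithm CAP has expected regret

$$
\mathcal R_T\le C_1\,\frac{\log K}{L_0}\,d\sqrt{KT\log T\log(T/d)},\tag{1}
$$

with $C_1$ independent of $N,K,d,L_0$ and $T$. Their proof combines an analysis of the first-order conditions for non-concave pricing, a new Bernstein inequality for vector martingales, and thirteen further lemmas. We prove the bound from one proposition and three short lemmas.

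### 1.1 Overview of Our Proof

On the revenue side, let $B$ be the optimal revenue under the optimistic utilities $h_i$. After clearing the MNL denominator, each offered price maximizes $(p-B)e^{h_i(p)}$ on its own. This one observation bounds the prices, proves optimism, and gives an exact formula for the revenue lost. It also shows that the buyer declines with probability at least $1/(4\log(eK))$. No derivative of $h_i$ is taken.

On the estimation side, we average the likelihood ratio over a small ball around the true parameter. The average is a martingale, so no point of the ball fits the data much better than the truth. Applying this fact at the *midpoint* between a candidate and the truth, and using curvature, shows that distant candidates fit worse than the truth. Existence, consistency and the confidence ellipsoid for the maximum likelihood estimator (MLE) follow together.

### 1.2 Our Contributions

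- *A shorter proof:* We prove (1) under ECR's assumptions without using any of their lemmas. The only results quoted are Ville's inequality and the matrix Chernoff bound.
- *A sharper bound:* The factor $\sqrt K\log K$ becomes $\sqrt{\log(eK)}$. Thus CAP has no polynomial gap in $K$ to the $\Omega(d\sqrt T/L_0)$ lower bound stated by ECR.
- *General tuning:* Theorem 4.2 is non-asymptotic and covers every confidence width above $100\sqrt{d\log T}$, given a long enough initialization.

**Remark 1.1.** ECR's printed width contains a term $\sigma_0^{-1}\log T$, where $\sigma_0$ is defined in Assumption 4.1. It comes from their Lemma C.13, whose proof bounds the *square* of a norm by a multiple of this quantity. We read the term as a misprint for $\sqrt{\sigma_0^{-1}\log T}$. With the printed term, their proof ends with a bound larger than (1) by order $\sqrt{\log T}$.

We prove (1) for the corrected width, and we prove their final bound for the printed width. A separate argument gives (1) for the printed width too, if contexts are identically distributed and $L_0$ is a strict lower bound. Without those two conditions we do not obtain (1) for the printed width, and ECR's argument does not either.

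### 1.3 Related Works

| Work | Algorithm | Regret |
|---|---|---|
| ECR | CAP | $\widetilde{\mathcal O}(d\sqrt{KT}/L_0)$ |
| Zhang et al. (2026) | SupCB-type | $\widetilde{\mathcal O}(\sqrt{dT\log N}/L_0)$ |
| Zhang et al. (2026) | Thompson sampling | $\widetilde{\mathcal O}(d\sqrt T/L_0)$, Bayesian |
| This paper | CAP | $\widetilde{\mathcal O}(d\sqrt T/L_0)$ |

*Table 1: Guarantees for contextual assortment selection with pricing.*

**Joint Assortment and Pricing.** The closest later work is Zhang et al. (2026), who already remove the polynomial dependence on $K$ with different algorithms. Their confidence region assumes conditionally independent observations, which CAP does not produce. We know of no analysis of CAP other than ECR's. Clearing the denominator of a ratio goes back to Dinkelbach (1967) and is standard for MNL revenue (Rusmevichientong et al., 2010; Wang, 2012).

**Confidence Sets.** ECR build on the Bernstein inequality of Faury et al. (2020). We instead use the uniform likelihood mixture and shrunken-ball argument of Lee, Yun and Jun (2024), which descends from Blum and Kalai (1999). Lee and Oh (2025) use likelihood-based sets for MNL bandits with fixed prices. Midpoint comparison and localization by convexity are classical in M-estimation (van de Geer, 2000; Hjort and Pollard, 1993). Our comparison of Hessians is an elementary form of self-concordance (Bach, 2010).

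**Elliptical Potentials.** The main proof ends with the usual determinant argument (Abbasi-Yadkori et al., 2011), whose logarithm is unavoidable for arbitrary sequences (Li et al., 2019). Appendix C avoids it by telescoping inverse matrices, in the spirit of Carpentier et al. (2020), and by comparing rounds through their common context law, as in batched bandits (Ruan et al., 2021). Ben Yahmed et al. (2026) remove a logarithm from an analysis of LinUCB with a different, capped potential.

## 2 PROBLEM DEFINITION

**Notation:** We write $\|v\|$ for the Euclidean norm, $\|v\|_V^2=v^\top Vv$, and $\preceq$ for the semidefinite order. Let $1\le K\le N$, $\mathcal S_K=\{S\subseteq[N]:|S|\le K\}$, and $\Lambda=\log(eK)$.

In round $t$ the seller sees contexts $x_{ti}\in\mathbb R^d$ for $i\in[N]$. It offers a set $S_t\in\mathcal S_K$ at prices $\mathbf p_t=(p_{ti})_i$ and observes a choice $i_t\in S_t\cup\{0\}$, where $0$ means no purchase. Put $z_{ti}(p)=(x_{ti};-p\,x_{ti})\in\mathbb R^{2d}$.

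**Assumption 2.1 (MNL choice).** For an unknown $\theta^*=(\psi^*;\phi^*)$, item $i$ has utility $u_{ti}(p)=\langle\theta^*,z_{ti}(p)\rangle$. Given the past, the contexts and the offer, the buyer chooses $0$ and $i\in S_t$ with respective probabilities

$$
q_{t0}=\Big(1+\sum_{j\in S_t}e^{u_{tj}(p_{tj})}\Big)^{-1},\qquad q_{ti}=q_{t0}\,e^{u_{ti}(p_{ti})}.
$$

The expected revenue of the offer is $R_t(S_t,\mathbf p_t)=\sum_{i\in S_t}p_{ti}q_{ti}$. With $R_t^*$ its maximum over all offers, the expected regret is

$$
\mathcal R_T=\mathbb E\sum_{t=1}^T\big(R_t^*-R_t(S_t,\mathbf p_t)\big).
$$

## 3 ASSORTMENT AND PRICE OPTIMIZATION

**Assumption 3.1 (Minimum price sensitivity).** Almost surely, $\beta_{ti}:=\langle\phi^*,x_{ti}\rangle\ge L_0>0$ for all $t$ and $i$.

**Characterization of Optimality.** Fix a round and drop the index $t$. Given surrogate utilities $h_i$, let

$$
\widetilde R(S,\mathbf p)=\frac{\sum_{i\in S}p_ie^{h_i(p_i)}}{1+\sum_{i\in S}e^{h_i(p_i)}}.
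$$

**Proposition 3.2 (Optimistic offers).** *Suppose $u_i(0)\le1$ for all $i$. Let each $h_i:\mathbb R\to\mathbb R$ be continuous, with $h_i\ge u_i$, $h_i(0)\le2$, and $h_i(p)+L_0p$ nonincreasing. Then $\widetilde R$ attains a maximum $B$, and $0<R^*\le B\le\Lambda/L_0$. Every maximizer $(S,\mathbf p)$, with true choice probabilities $q_i$, satisfies:*

*(a) $0<p_i-B\le1/L_0$ for all $i\in S$;*

*(b) $B-R(S,\mathbf p)=\sum_{i\in S}q_i\,(p_i-B)\,\big(e^{h_i(p_i)-u_i(p_i)}-1\big)$;*

*(c) $q_0\ge1/(4\Lambda)$.*

*Proof.* (Sketch) The inequality $\widetilde R\le B$ is equivalent to $\sum_{i\in S}(p_i-B)e^{h_i(p_i)}\le B$, which separates across items. All claims come from its equality case. The full proof is in Appendix A. ∎

**Remark 3.3.** Part (c) is needed only for the improvement in $K$. The trivial bound $q_0\ge1/(1+eK)$ already leads to (1).

## 4 ONLINE LEARNING

### 4.1 Likelihood and Information

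Write $z_{ti}=z_{ti}(p_{ti})$ for $i\in S_t$, and $z_{t0}=0$. Let $q_{ti}(\theta)$ be the choice probabilities with $\theta$ in place of $\theta^*$. The negative log-likelihood before round $t$ is

$$
\ell_t(\theta)=-\sum_{s<t}\log q_{s\,i_s}(\theta).
$$

The gradient of its $s$-th term is $\sum_iq_{si}(\theta)z_{si}-z_{s\,i_s}$. The Hessian $H_s(\theta)$ of that term is the covariance matrix of $z_{si}$ when $i$ is drawn from $q_s(\theta)$. In particular, $\ell_t$ is convex.

### 4.2 Algorithm

**Algorithm 1: CAP (ECR).** The inputs are $T_0$, widths $\alpha_t$, and $L_0$. Start from $V_1=0$.

In rounds $t<T_0$, draw $S_t$ uniformly from $\mathcal S_K$ and the prices independently and uniformly from $[1,2]$. Set $V_{t+1}=V_t+K^{-2}\sum_{i\in S_t}z_{ti}z_{ti}^\top$.

In rounds $t\ge T_0$:

1. Compute a minimizer $\widehat\theta_t$ of $\ell_t$.
2. Set $g_{ti}(p)=\alpha_t\|z_{ti}(p)\|_{V_t^{-1}}$ and $\widetilde h_{ti}(p)=\langle\widehat\theta_t,z_{ti}(p)\rangle+g_{ti}(p)$.
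3. Set $h_{ti}(p)=\inf_{p'\le p}\{\widetilde h_{ti}(p')-L_0(p-p')\}$.
4. Offer a maximizer, over nonnegative prices, of the revenue $\widetilde R_t$ built from the $h_{ti}$.
5. Set $V_{t+1}=V_t+H_t(\widehat\theta_t)$.

As in ECR's analysis, the optimizations are exact. If a step is undefined, the seller makes any offer with nonnegative prices and keeps $V_t$. This never happens on the good event of Appendix B.

### 4.3 Regret Analysis

**Assumption 4.1 (Stochastic and bounded features).** The $x_{ti}$ are independent, with $\|x_{ti}\|\le1$ and $\mathbb E[x_{ti}x_{ti}^\top]\succeq\sigma_0I$ for some $\sigma_0>0$. Also $\|\theta^*\|\le1$.

The assumptions imply $L_0\le1$, $u_{ti}(0)\le1$ and $\sigma_0\le1/d$. Define

$$
P=\frac{\Lambda+2}{L_0},\qquad \rho=100\sqrt{d\log T},\qquad \lambda=\frac{\sigma_0(T_0-1)}{160K}.
$$

**Theorem 4.2.** *Let Assumptions 2.1, 3.1 and 4.1 hold, and let $2\le T_0\le T$. Suppose that $\rho\le\alpha_t\le\alpha$ for $T_0\le t\le T$, and that $\lambda\ge(3P\alpha)^2$. Then CAP satisfies*

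$$
\mathcal R_T\le P(T_0+1)+\frac{17\,\alpha}{L_0}\sqrt{\Lambda\,d\,T\log(T/d)}.
$$

*Proof.* (Sketch) On one event of probability at least $1-2/T$, an induction shows that the MLE stays accurate and the prices stay bounded. Proposition 3.2 then bounds each round's regret by the information gained in that round. The full proof is in Appendix B. ∎

ECR take $T_0=\Theta(dKP^2\sigma_0^{-3}\log^3T)$; their price bound equals our $P$ up to an absolute factor. With the square root restored, their width is

$$
\alpha_t=C\Big(\sqrt{d\log(1+2t^3/d)}+\sqrt{\sigma_0^{-1}\log T}\Big),\tag{2}
$$

where $C$ is an absolute constant that we take to be at least $100$.

**Corollary 4.3.** *With this $T_0$ and the width (2), for all sufficiently large $T$,*

$$
\mathcal R_T\le C_1\,\frac{\sqrt{\log(eK)}}{L_0}\,d\sqrt{T\log T\log(T/d)},\qquad C_1=52\,C/\sqrt{\sigma_0}.\tag{3}
$$

*With $\alpha_t=\rho$ instead, (3) holds with the absolute constant $C_1=1701$.*

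*Proof.* Since $d\le1/\sigma_0$, the width (2) lies between $\rho$ and $\alpha=3C\sqrt{\sigma_0^{-1}\log T}$. For the second claim take $\alpha=\rho$. In both cases $\lambda=\Theta(dP^2\sigma_0^{-2}\log^3T)$ eventually exceeds $(3P\alpha)^2$, and $P(T_0+1)$ is polylogarithmic in $T$. Apply Theorem 4.2. ∎

For $K\ge2$ we have $\sqrt{\log(eK)}\le2\sqrt K\log K$, so (3) implies (1). For $K=1$ the right side of (1) vanishes, and its $\log K$ must be read as $\log(eK)$.

### 4.4 Extension to the Printed Width

Now replace the last square root in (2) by $\sigma_0^{-1}\log T$, and keep ECR's $T_0$. For large $T$, Theorem 4.2 still applies, with $\alpha=\alpha_T\le3C\sigma_0^{-1}\log T$. It implies the estimate $\mathcal O\big(PT_0+P\alpha_T\sqrt{dKT\log(T/d)}\big)$ with which ECR's proof ends. The next result removes the surplus $\sqrt{\log T}$. It is not used for Theorem 4.2 or Corollary 4.3.

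**Proposition 4.4.** *In the setting of Theorem 4.2, suppose also that the tuple $(x_{ti})_{i\in[N]}$ has the same law in every round, that $\alpha_t\ge\rho+\alpha/2$, and that $\beta_{ti}\ge L_0+2\alpha/\sqrt\lambda$ almost surely. Then, for an absolute constant $C'$,*

$$
\mathcal R_T\le P(T_0+1)+\frac{C'\alpha}{L_0}\sqrt{\Lambda\,d\,T}.
$$

The proof is in Appendix C. For the printed tuning, $\alpha_t/\alpha\to1$ uniformly in $t$, while $\rho/\alpha\to0$ and $\alpha/\sqrt\lambda\to0$. So the two inequalities hold for large $T$ whenever the $L_0$ given to CAP is strictly below the essential infimum of the sensitivities. Halving any valid $L_0$ ensures this. For identically distributed contexts, Proposition 4.4 then yields (3), and hence (1), with $C_1$ depending only on $\sigma_0$.

## 5 CONCLUSION

The regret bound for CAP follows from a separable description of optimistic prices and a convexity argument for the likelihood. The description of prices also keeps the no-purchase probability large, which reduces the cost of the assortment size to $\sqrt{\log(eK)}$. We do not know whether this last factor is necessary.

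## A Proof of Proposition 3.2

Fix $b\in\mathbb R$. The function $p\mapsto(p-b)e^{h_i(p)}$ is positive exactly when $p>b$. It is $(p-b)e^{-L_0p}$ times a positive nonincreasing function, so it strictly decreases for $p\ge b+1/L_0$. Its maximizers therefore exist and lie in $(b,b+1/L_0]$. It follows that

$$
F(b):=\max_{S\in\mathcal S_K}\sum_{i\in S}\max_p\,(p-b)e^{h_i(p)}
=\max_{S\in\mathcal S_K}\sum_{i\in S}\max_{0\le m\le1/L_0}m\,e^{h_i(b+m)}
$$

is positive, continuous and nonincreasing. It has a unique fixed point $B>0$.

For every offer and every $b$,

$$
\Big(1+\sum_{i\in S}e^{h_i(p_i)}\Big)\big(\widetilde R(S,\mathbf p)-b\big)=\sum_{i\in S}(p_i-b)e^{h_i(p_i)}-b.\tag{4}
$$

At $b=B$ the right side is at most zero, with equality exactly when $(S,\mathbf p)$ attains the maxima defining $F(B)$. Thus $B=\max\widetilde R$, and (a) holds.

Replacing $h_i$ by $u_i$ can only lower $F$, and hence its fixed point. So $0<R^*\le B$. For $b\ge0$, the bound $h_i(p)\le2-L_0p$ on $p\ge0$ gives $F(b)\le Ke^{1-L_0b}/L_0$. In particular $F(\Lambda/L_0)\le1/L_0\le\Lambda/L_0$, so $B\le\Lambda/L_0$.

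*Part (b).* Apply (4) with $u_i$ in place of $h_i$ and $b=B$. Then substitute $B=\sum_{i\in S}(p_i-B)e^{h_i(p_i)}$ to get

$$
B-R(S,\mathbf p)=q_0\sum_{i\in S}(p_i-B)\big(e^{h_i(p_i)}-e^{u_i(p_i)}\big).
$$

This is (b), since $q_i=q_0e^{u_i(p_i)}$.

*Part (c).* Put $v_i=e^{u_i(B)-1}\le e^{-\beta_iB}$. Comparing each $p_i$ with the trial price $B+1/\beta_i$ gives

$$
B=\sum_{i\in S}\max_p\,(p-B)e^{h_i(p)}\ge\sum_{i\in S}v_i/\beta_i.
$$

Hence the items with $\beta_iB\le\log K$ contribute at most $\log K$ to $\sum_{i\in S}v_i$. Each other item contributes at most $1/K$, so the sum is at most $\Lambda$. Since $p_i>B$, we have $e^{u_i(p_i)}\le ev_i$. Therefore $1/q_0\le1+e\Lambda\le4\Lambda$. ∎

## B Proof of Theorem 4.2

We state three lemmas, deduce the theorem, and prove the lemmas in Section B.1. The hypotheses give $T\ge\lambda\ge\rho^2$, so $T\ge4d$.

Let $\mathcal B$ be the closed ball of radius $1/(3P)$ around $\theta^*$. Put $D_t(\theta)=\ell_t(\theta)-\ell_t(\theta^*)$, and let $M_t$ be the average of $e^{-D_t}$ over $\mathcal B$. For $t\ge T_0$ define

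$$
\mathcal E_t=\{V_{T_0}\succeq\lambda I\}\cap\{M_s\le T\text{ for all }s\le t\}.
$$

These events decrease in $t$, and $\mathcal E_t$ is determined before round $t$ begins.

**Lemma B.1 (Good event).** *$\mathbb P(\mathcal E_T)\ge1-2/T$.*

**Lemma B.2 (Information).** *In every round $s$,*

$$
H_s(\theta^*)\succeq q_{s0}\sum_{i\in S_s}q_{si}z_{si}z_{si}^\top.
$$

*If $\|z_{si}\|\le P$ for all $i\in S_s$, then $\frac12H_s(\theta^*)\preceq H_s(\theta)\preceq2H_s(\theta^*)$ for all $\theta\in\mathcal B$.*

**Lemma B.3 (Confidence).** *Suppose $\mathcal E_t$ holds, $\|z_{si}\|\le P$ for all $s<t$ and $i\in S_s$, and $\widehat\theta_s\in\mathcal B$ for $T_0\le s<t$. Then $\ell_t$ has a minimizer. Every minimizer $\widehat\theta_t$ lies in $\mathcal B$ and satisfies $\|\widehat\theta_t-\theta^*\|_{V_t}\le\rho$.*

**Induction.** We claim that on $\mathcal E_t$ the hypotheses of Lemma B.3 hold. At $t=T_0$ this follows from $\|z_{si}\|\le\sqrt5<P$. Suppose they hold at $t$.

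By Lemma B.3 and Cauchy–Schwarz, $u_{ti}\le\widetilde h_{ti}\le u_{ti}+2g_{ti}$ at every price. The function $h_{ti}(p)+L_0p$ is the running infimum of $\widetilde h_{ti}(p)+L_0p$, and $u_{ti}(p)+L_0p$ is nonincreasing. Hence $h_{ti}(p)+L_0p$ is finite, continuous and nonincreasing, and

$$
u_{ti}\le h_{ti}\le u_{ti}+2g_{ti}.\tag{5}
$$

For $0\le p\le P-1$ we have $\|z_{ti}(p)\|\le P$. Since $V_t\succeq\lambda I$, at these prices

$$
g_{ti}(p)\le\alpha P/\sqrt\lambda\le1/3.\tag{6}
$$

In particular $h_{ti}(0)\le2$, and Proposition 3.2 applies. The offered prices lie in $(0,(\Lambda+1)/L_0]\subseteq(0,P-1]$. So $\|z_{ti}\|\le P$ and $\widehat\theta_t\in\mathcal B$, which completes the induction.

**One round.** Let $B_t=\max\widetilde R_t$. Combine Proposition 3.2(b), (5), (6), and the inequality $e^y-1\le3y/2$ on $[0,2/3]$. On $\mathcal E_t$ we obtain

$$
R_t^*-R_t(S_t,\mathbf p_t)\le B_t-R_t(S_t,\mathbf p_t)\le3\alpha\sum_{i\in S_t}q_{ti}(p_{ti}-B_t)\|z_{ti}\|_{V_t^{-1}}.\tag{7}
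$$

Proposition 3.2(c) and Lemma B.2 give

$$
\sum_{i\in S_t}q_{ti}z_{ti}z_{ti}^\top\preceq4\Lambda H_t(\theta^*)\preceq8\Lambda(V_{t+1}-V_t).\tag{8}
$$

Put $A_t=V_t^{-1/2}(V_{t+1}-V_t)V_t^{-1/2}\succeq0$. By Proposition 3.2(a), Cauchy–Schwarz and (8), the right side of (7) is at most $(3\alpha/L_0)\sqrt{8\Lambda\operatorname{tr}A_t}$.

**Summation.** Work on $\mathcal E_T$. Since $\operatorname{tr}(V_{t+1}-V_t)\le P^2\le\lambda$, we have $\operatorname{tr}A_t\le1$. Hence $\operatorname{tr}A_t\le2\log\det(I+A_t)$, and

$$
\sum_{t=T_0}^T\operatorname{tr}A_t\le2\log\frac{\det V_{T+1}}{\det V_{T_0}}\le4d\log\Big(1+\frac T{2d}\Big)\le4d\log(T/d).
$$

The middle step is the AM–GM inequality for the $2d$ eigenvalues of $V_{T_0}^{-1}V_{T+1}$, whose sum is at most $2d+T$. By Cauchy–Schwarz, rounds $T_0,\dots,T$ cost at most $(3\alpha/L_0)\sqrt{32\Lambda dT\log(T/d)}$.

Any single round costs at most $R_t^*\le P$, because prices are nonnegative. So initialization costs at most $P(T_0-1)$, and the failure of $\mathcal E_T$ costs at most $2P$ in expectation. Since $3\sqrt{32}<17$, the theorem follows. ∎

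### B.1 Proofs for Technical Lemmas

**Proof of Lemma B.1.** For fixed $\theta$, the quantity $e^{-D_t(\theta)}$ is a product of likelihood ratios, each with conditional mean one. Thus $M_t$ is a nonnegative martingale with $M_1=1$. Ville's (1939) inequality for such martingales gives $\mathbb P(\sup_tM_t\ge T)\le1/T$.

We next use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It states that if $Y_s$ are independent $n\times n$ matrices with $0\preceq Y_s\preceq cI$ and $\sum_s\mathbb EY_s\succeq\mu I$, then

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_sY_s\Big)\le\mu/2\Big)\le n\,e^{-\mu/(8c)}.
$$

Take $Y_s=V_{s+1}-V_s\preceq5I$ for $s<T_0$. For $i\in S_s$,

$$
\mathbb E[z_{si}z_{si}^\top\mid S_s]=\begin{pmatrix}1&-3/2\\-3/2&7/3\end{pmatrix}\otimes\mathbb E[x_{si}x_{si}^\top]\succeq\frac{\sigma_0}{40}I,
$$

because the $2\times2$ matrix has determinant $1/12$ and trace $10/3$. Also $\mathbb E|S_s|\ge K/2$, since $\binom Nj\le\binom N{K-j}$ for $j\le K/2$. We may therefore take $\mu=2\lambda$. As $\lambda\ge\rho^2$, the failure probability is at most $2de^{-\lambda/20}\le1/T$. ∎

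**Proof of Lemma B.2.** Fix $v$, put $y_i=\langle v,z_{si}\rangle$, and drop the index $s$. Cauchy–Schwarz gives $(\sum_{i\in S}q_iy_i)^2\le(1-q_0)\sum_{i\in S}q_iy_i^2$, which is the first claim.

For the second, moving from $\theta^*$ to $\theta\in\mathcal B$ changes each utility by at most $1/3$. It therefore changes each choice probability by a factor of at most $e^{2/3}<2$ in either direction. The same factor bounds the change in

$$
v^\top H(\theta)v=\min_{m\in\mathbb R}\sum_{i\in S\cup\{0\}}q_i(\theta)(y_i-m)^2.\qquad∎
$$

**Proof of Lemma B.3.** *No point of $\mathcal B$ fits much better than $\theta^*$.* The function $D_t$ is $2PT$-Lipschitz. Given $\theta\in\mathcal B$, the ball $(1-1/T)\theta+\mathcal B/T$ lies in $\mathcal B$ and fills a fraction $T^{-2d}$ of its volume. Its points are within $2/(3PT)$ of $\theta$, so $D_t\le D_t(\theta)+4/3$ on it. Hence $T\ge M_t\ge T^{-2d}e^{-D_t(\theta)-4/3}$, and

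$$
D_t(\theta)\ge-4d\log T\qquad\text{for all }\theta\in\mathcal B.\tag{9}
$$

*Curvature.* For $s<T_0$ the offered utilities lie in $[-\sqrt5,1]$, so

$$
q_{s0}q_{si}\ge e^{-\sqrt5}(1+eK)^{-2}\ge1/(130K^2).
$$

The first part of Lemma B.2 gives $H_s(\theta^*)\succeq(V_{s+1}-V_s)/130$. For $T_0\le s<t$, its second part gives the same inequality with $2$ in place of $130$. Summing over $s$ and using the second part again, we get $\nabla^2D_t\succeq V_t/260$ throughout $\mathcal B$.

*The midpoint.* Let $\theta\in\mathcal B$. Strong convexity, $D_t(\theta^*)=0$, and (9) at the midpoint give

$$
D_t(\theta)\ge2D_t\Big(\frac{\theta+\theta^*}2\Big)+\frac{\|\theta-\theta^*\|_{V_t}^2}{1040}\ge\frac{\|\theta-\theta^*\|_{V_t}^2}{1040}-8d\log T.
$$

The ellipsoid $\{\theta:\|\theta-\theta^*\|_{V_t}\le\rho\}$ lies in $\mathcal B$, since $\rho/\sqrt\lambda\le1/(3P)$. As $10^4/1040>8$, the convex function $D_t$ is positive on the boundary of this ellipsoid. It is zero at the center, so it is positive everywhere outside. It therefore attains its minimum, and does so only inside the ellipsoid. ∎

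## C Proof of Proposition 4.4

On $\mathcal E_t$, the function $\widetilde h_{ti}-u_{ti}$ is $(2\alpha/\sqrt\lambda)$-Lipschitz in $p$. By the margin on $\beta_{ti}$, the function $\widetilde h_{ti}(p)+L_0p$ is then nonincreasing, so $h_{ti}=\widetilde h_{ti}$. Since $\alpha_t-\rho\ge\alpha/2$,

$$
h_{ti}(p)-u_{ti}(p)\ge\tfrac\alpha2\|z_{ti}(p)\|_{V_t^{-1}}.\tag{10}
$$

For $T_0\le t\le s\le T$ define

$$
w_s(t)=\mathbf 1_{\mathcal E_s}\sum_{i\in S_s}q_{si}(p_{si}-B_s)\|z_{si}\|_{V_t^{-1}},\qquad w_s=w_s(s).
$$

By (7) and Lemma B.1, $\mathcal R_T\le P(T_0+1)+3\alpha\sum_s\mathbb Ew_s$. It remains to bound this sum.

**Comparing two rounds.** Fix $t<s$. Build utility bounds $h_i'$ from $(\widehat\theta_t,V_t,\alpha_t)$ and the contexts of round $s$, and let $B'$ be their optimal revenue. On $\mathcal E_t$ these bounds satisfy (5), (6), (10) and Proposition 3.2. In particular $B'\ge R_s^*$.

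On $\mathcal E_s$, put $R=R_s(S_s,\mathbf p_s)\le B_s$. Apply (4) to $h'$ at the offer $(S_s,\mathbf p_s)$ with $b=R$. We have $R=\sum_i(p_{si}-R)e^{u_{si}(p_{si})}$, and (5) and (6) give $1+\sum_ie^{h_i'(p_{si})}\le2/q_{s0}$. Together with (10), this yields

$$
B'-R\ge\tfrac12\sum_{i\in S_s}q_{si}(p_{si}-R)\big(h_i'(p_{si})-u_{si}(p_{si})\big)\ge\tfrac\alpha4\,w_s(t).
$$

Split $B'-R=(B'-R_s^*)+(R_s^*-R)$. On $\mathcal E_s$ the second term is at most $3\alpha w_s$, by (7). For the first, $\mathbf 1_{\mathcal E_s}(B'-R_s^*)\le\mathbf 1_{\mathcal E_t}(B'-R_s^*)$. The right side has the same law as $\mathbf 1_{\mathcal E_t}(B_t-R_t^*)$, because the contexts of rounds $s$ and $t$ have the same law and are independent of the history before $t$. By (7), this last variable is at most $3\alpha w_t$. Hence

$$
\mathbb Ew_s(t)\le12(\mathbb Ew_t+\mathbb Ew_s).\tag{11}
$$

**A potential with no logarithm.** Cauchy–Schwarz and AM–GM give, for every $z$,

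$$
\|z\|_{V_s^{-1}}\le\sqrt{\|z\|_{V_t^{-1}}\|V_s^{-1}z\|_{V_t}}\le\tfrac1{60}\|z\|_{V_t^{-1}}+15\|V_s^{-1}z\|_{V_t}.
$$

Put $y_s=\mathbf 1_{\mathcal E_s}\sum_iq_{si}\|V_s^{-1}z_{si}\|_{V_t}$. Then $w_s\le w_s(t)/60+15y_s/L_0$, and (11) gives

$$
\mathbb Ew_s\le\tfrac14\mathbb Ew_t+\tfrac{19}{L_0}\mathbb Ey_s.\tag{12}
$$

On $\mathcal E_s$ we have $0\preceq A_s\preceq I$, so $A_s\preceq2\big(I-(I+A_s)^{-1}\big)$. With (8), this gives

$$
y_s^2\le16\Lambda\operatorname{tr}\big(V_t(V_s^{-1}-V_{s+1}^{-1})\big).
$$

Since the events $\mathcal E_s$ decrease, the sum telescopes, and $\sum_{s>t}y_s^2\le32\Lambda d$.

**Doubling.** Cut $T_0,\dots,T$ into consecutive blocks of lengths $1,2,4,\dots$, the last possibly incomplete. Let $W_k$ be the sum of $\mathbb Ew_s$ over block $k$, starting from $k=0$. Then $W_0\le1/L_0$.

For $k\ge1$, choose $t$ in block $k-1$ with $\mathbb Ew_t\le2^{1-k}W_{k-1}$. Summing (12) over block $k$ and using Cauchy–Schwarz gives

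$$
W_k\le\tfrac12W_{k-1}+\tfrac{19}{L_0}\sqrt{32\Lambda d\,2^k}.
$$

Every block has $2^k\le T$. Summing over $k$ and absorbing the term $\frac12\sum_kW_k$ gives $\sum_s\mathbb Ew_s=\mathcal O(\sqrt{\Lambda dT}/L_0)$, with an absolute constant. ∎
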